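# Uniform risk estimation for affinely weighted penalized least squares through a dimension count

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beran [*IMS Collections* **9** (2013) 33–46] estimates $p$ mean vectors of dimension $d$ by penalized least squares (PLS) with matrix-valued penalty weights. His main theorem states that loss and estimated risk approach the risk as $p$ tends to infinity, *uniformly* over bounded weights. The argument he outlines rests on empirical process theory. This paper gives a short, self-contained proof. By Cramer's rule, loss and estimated risk are rational functions of the weights. The Cauchy–Schwarz inequality bounds the supremum of such a function through its moments at a single point and a count of monomials. As in the original theorem, the design is complete but possibly unbalanced, $d$ and the number of penalties are fixed, the penalty matrices are arbitrary positive semidefinite matrices, and the squared norm of the mean is $O(p)$. The proof needs no bound on the weights. For independent, unit-variance errors drawn from one fixed distribution, it needs no fourth moment.

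*AMS 2000 subject classifications:* Primary 62J07, 62F12; secondary 60E15.

*Keywords and phrases:* estimated risk, oracle estimator, maximal inequality, rational function.

## 1. Introduction

The setting of this paper is the multivariate linear model in which an $n\times d$ data matrix $Y$ has expectation $CM$. The $p\times d$ matrix $M$ is unknown, and the $n\times p$ matrix $C$ is known and has rank $p$. The leading example of $C$ is the data-incidence matrix of a complete design, balanced or not. With $y=\mathrm{vec}(Y)$, $m=\mathrm{vec}(M)$ and $\tilde C=I_d\otimes C$, the model reads

$$y=\eta+e,\qquad \eta=\tilde Cm. \tag{1.1}$$

In the asymptotics, $d$ is fixed and $p$ tends to infinity, while $n$ and $C$ may vary with $p$ in any manner.

The *error assumption* is that the components $e_i$ of $e$ are independent, have mean 0 and variance 1, and satisfy

$$\delta^2(K):=\sup_p\max_i\,\mathrm E\big[e_i^2\,1\{|e_i|>K\}\big]\to0\qquad\text{as }K\to\infty. \tag{1.2}$$

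Condition (1.2) is automatic when the errors come from one fixed distribution. It also holds when their distributions vary with $p$ but have bounded fourth moments. Thus it covers the strong Gauss–Markov model of Beran [4], in which the errors are independent and identically distributed with finite fourth moment.

Theorem 6.1 of [4] asserts that the loss, risk and estimated risk of a PLS estimator of $\eta$ are asymptotically equal, uniformly over bounded penalty weights and over $p^{-1}|\eta|^2\le a$. Theorem 6.2 there deduces that minimizing estimated risk asymptotically attains the smallest risk in the class. The proof outlined for the first theorem establishes pointwise convergence in probability, makes it uniform by empirical process theory, and then passes to convergence in expectation. The details are described as an extension of the univariate argument in Beran [3]. Our account of that argument relies on the outline in [4].

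We bound the expected supremum directly. For truncated errors, the unnormalized deviation at any one choice of weights has $L^{2q}$ norm of order $p^{1/2}$. If the weights have $k$ free entries, the $q$-th powers of all these deviations span a space of dimension $O(p^k)$. Consequently, taking the supremum costs only a factor of order $p^{k/(2q)}$. The choice $q=2k$ gives $p^{3/4}$, which is negligible beside the normalization $p$. No grid, modulus of continuity or weak convergence theorem enters.

The device of raising to a power and counting dimensions is borrowed from Barvinok [2, Corollary 1.4], who applied it to functions on orbits of compact groups. Rational dependence on tuning parameters has been used to bound pseudo-dimension, for tuning across independent problem instances, by Balcan, Khodak, Sharma and Talwalkar [1] and by Le, Nguyen and Nguyen [7]. The contribution here is to combine these two ideas, with a standard truncation, into a proof of Beran's theorem.

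Section 2 defines the estimators, Section 3 proves two elementary inequalities, and Section 4 proves both theorems. Section 5 shows why the full statement cannot be reached by approximating the candidate class with a bounded number of its members.

## 2. Candidate estimators, loss, and estimated risk

Write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{spec}$ for the spectral norm. Fix a nonempty finite set $\mathcal S$. The *penalty matrices* $\{Q_s\colon s\in\mathcal S\}$ are $p\times p$, and the *penalty weights* $N=\{N_s\colon s\in\mathcal S\}$ are $d\times d$. All are symmetric and positive semidefinite. Nothing else is assumed about the $Q_s$.

For $0<b\le\infty$, let $\mathcal N(b)$ be the set of weights with $\max_s|N_s|_{spec}\le b$, and put $\mathcal N=\mathcal N(\infty)$. By listing the entries on and above the diagonals, we regard $\mathcal N$ as a subset of $R^k$, where

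$$k=\#\mathcal S\cdot d(d+1)/2$$

does not depend on $p$.

The *candidate PLS estimator* with weights $N$ is

$$\hat\eta(N)=\tilde C\big[\tilde C'\tilde C+Q(N)\big]^{-1}\tilde C'y,\qquad Q(N)=\sum_{s\in\mathcal S}N_s\otimes Q_s. \tag{2.1}$$

Following [4], set $U=\tilde C(\tilde C'\tilde C)^{-1/2}$, $\xi=U'\eta$ and $z=U'y=\xi+U'e$. Then $U'U=I_{pd}$, $\eta=U\xi$ and $\hat\eta(N)=US(N)z$, where

$$S(N)=G(N)^{-1},\qquad G(N)=I+(\tilde C'\tilde C)^{-1/2}Q(N)(\tilde C'\tilde C)^{-1/2}. \tag{2.2}$$

The entries of $G(N)$ are affine functions of $N$. Because $G(N)-I$ is positive semidefinite, both $S(N)$ and $S(N)-I$ have spectral norm at most 1.

With $S=S(N)$, the *loss*, *risk* and *estimated risk* of $\hat\eta(N)$ are

$$
\begin{aligned}
L(N)&=p^{-1}|\hat\eta(N)-\eta|^2=p^{-1}|Sz-\xi|^2,\\
r(N)&=p^{-1}\big[\,|(S-I)\xi|^2+|S|^2\,\big],\\
\hat r(N)&=p^{-1}\big[\,|(S-I)z|^2+|S|^2-|S-I|^2\,\big].
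\end{aligned}\tag{2.3}
$$

These are the quantities (3.5)–(3.7) of [4], with the argument $\eta$ suppressed. Since $z$ has mean $\xi$ and identity covariance matrix,

$$\mathrm EL(N)=\mathrm E\hat r(N)=r(N). \tag{2.4}$$

All three functions are continuous in $N$, so the suprema below are measurable.

Selection by estimated risk goes back to Mallows [10]. Li [8] studied it for ridge regression with one penalty, and Kneip [6] for ordered linear smoothers. For discrete candidate classes, Li [9] used the moment inequality that appears below as Lemma 3.2. Brown, Mukherjee and Weinstein [5] treated two variance parameters in an unbalanced Gaussian two-way layout through pointwise risk estimation. In the present problem, the matrices $S(N)$ form a continuum and need neither be ordered nor commute.

## 3. Two moment inequalities

For a random variable $X$ and a positive integer $q$, write $\|X\|_{2q}=(\mathrm EX^{2q})^{1/(2q)}$. The first inequality supplies the uniformity in $N$. It is a version of Barvinok's device for random functions.

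**Lemma 3.1.** *Let $X(t)=P(t)/\rho(t)$ for $t\in\mathcal T\subset R^k$. Suppose that $P$ is a polynomial of degree at most $\ell$ with bounded random coefficients, and that $\rho$ is a non-random polynomial with no zero in $\mathcal T$. Then, for every positive integer $q$,*

$$\mathrm E\sup_{t\in\mathcal T}|X(t)|\le(q\ell+1)^{k/(2q)}\sup_{t\in\mathcal T}\|X(t)\|_{2q}. \tag{3.1}$$

*Proof.* The polynomial $P^q$ has at most $(q\ell+1)^k$ coefficients. Their span in $L^2$ has an orthonormal basis $\phi_1,\dots,\phi_D$ with $D\le(q\ell+1)^k$. Expand each coefficient in this basis. Outside a single null set, this gives $X(t)^q=\sum_i c_i(t)\phi_i$ for all $t\in\mathcal T$, with non-random $c_i(t)$. By Cauchy–Schwarz and orthonormality,

$$X(t)^{2q}\le\sum_i c_i(t)^2\sum_i\phi_i^2=\mathrm E\big[X(t)^{2q}\big]\sum_i\phi_i^2 .$$

Hence $\mathrm E\sup_tX(t)^{2q}\le D\sup_t\mathrm E[X(t)^{2q}]$, and Jensen's inequality gives (3.1). □

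The second inequality concerns one fixed quadratic function. It is the bounded case of the classical moment bounds of Whittle [11]. We include the usual martingale proof so that nothing need be taken from the literature.

**Lemma 3.2.** *Let $x$ have independent components with mean 0 and $|x_i|\le K$. For every symmetric matrix $H$, vector $h$ and positive integer $q$,*

$$\big\|x'Hx-\mathrm E(x'Hx)+2h'x\big\|_{2q}\le c(q,K)\,(|H|+|h|), \tag{3.2}$$

*where $c(q,K)$ depends only on $q$ and $K$.*

*Proof.* Let $X$ and $Z$ be bounded with $\mathrm E(Z\mid X)=0$, and put $\alpha=\|X\|_{2q}$ and $\beta=\|Z\|_{2q}$. In the binomial expansion of $(X+Z)^{2q}$, the term linear in $Z$ has mean 0. Hölder's inequality, applied to the other terms, gives

$$\mathrm E(X+Z)^{2q}\le\alpha^{2q}+4^q\beta^2\max(\alpha,\beta)^{2q-2}\le(\alpha^2+4^q\beta^2)^q .$$

By induction, bounded martingale differences $Z_i$ satisfy

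$$\Big\|\sum_iZ_i\Big\|_{2q}^2\le4^q\sum_i\|Z_i\|_{2q}^2 . \tag{3.3}$$

The random variable in (3.2) is the sum of the martingale differences

$$Z_i=H_{ii}(x_i^2-\mathrm Ex_i^2)+2h_ix_i+2x_i\sum_{j<i}H_{ij}x_j .$$

Applying (3.3) to the sum over $j$ yields

$$\|Z_i\|_{2q}\le K^2|H_{ii}|+2K|h_i|+2^{q+1}K^2\Big(\sum_{j<i}H_{ij}^2\Big)^{1/2}.$$

Applying it to the sum over $i$ then yields (3.2). □

## 4. Asymptotic theory

Because $\mathcal N(b)\subset\mathcal N$ for every $b$, the next result contains Theorem 6.1 of [4].

**Theorem 4.1.** *Suppose that model (1.1) and the error assumption hold, with $d$ and $\mathcal S$ fixed. Let $W$ be either $L$ or $\hat r$. Then, for every finite $a>0$,*

$$\lim_{p\to\infty}\ \sup_{p^{-1}|\eta|^2\le a}\ \mathrm E\sup_{N\in\mathcal N}|W(N)-r(N)|=0. \tag{4.1}$$

*Proof.* Fix $\eta$ with $|\eta|^2\le ap$. Let $A=S(N)U'$ if $W=L$, and $A=(S(N)-I)U'$ if $W=\hat r$. Let $v=(S(N)-I)\xi$. By (2.3) and (2.4),

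$$p\,[W(N)-r(N)]=g(N,e)-\mathrm Eg(N,e),\qquad g(N,x)=|Ax+v|^2. \tag{4.2}$$

The matrix $A$ has $pd$ rows and spectral norm at most 1. For all $N$ and $x$,

$$|Ax|\le|U'x|,\qquad |A'A|\le(pd)^{1/2},\qquad |A'v|\le|v|\le(ap)^{1/2}. \tag{4.3}$$

*Truncated errors.* Fix $K>0$ and define

$$\bar e_i=e_i1\{|e_i|\le K\}-\mathrm E\big[e_i1\{|e_i|\le K\}\big],\qquad X(N)=g(N,\bar e)-\mathrm Eg(N,\bar e).$$

The $\bar e_i$ are independent, centered and bounded by $2K$. Lemma 3.2, with $H=A'A$ and $h=A'v$, gives $\|X(N)\|_{4k}\le c\,p^{1/2}$ for every $N$. The constant $c$ depends only on $K$, $k$, $d$ and $a$.

By Cramer's rule, $\det G(N)$ and the entries of $[\det G(N)]\,S(N)$ are polynomials in $N$ of degree at most $pd$. Therefore $[\det G(N)]^2X(N)$ is a polynomial of degree at most $2pd$ with bounded random coefficients. Moreover, $\det G(N)\ge1$ on $\mathcal N$. Lemma 3.1, with $\ell=2pd$ and $q=2k$, gives

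$$\mathrm E\sup_{N\in\mathcal N}|X(N)|\le c\,p^{1/2}(4kpd+1)^{1/4}. \tag{4.4}$$

*Effect of truncation.* Factoring a difference of squares and using (4.3),

$$\sup_{N\in\mathcal N}|g(N,e)-g(N,\bar e)|\le|U'(e-\bar e)|\,\big[\,|U'e|+|U'\bar e|+2(ap)^{1/2}\big]. \tag{4.5}$$

If $x$ has independent, centered components with variances at most $\sigma^2$, then $\mathrm E|U'x|^2\le\sigma^2pd$. This applies to $e$ and $\bar e$ with $\sigma=1$, and to $e-\bar e$ with $\sigma=\delta(K)$. By Cauchy–Schwarz, the right side of (4.5) has expectation at most $2p\,\delta(K)[d+(ad)^{1/2}]$. The same number therefore bounds $\sup_N|\mathrm Eg(N,e)-\mathrm Eg(N,\bar e)|$.

Together with (4.2) and (4.4), these bounds show that

$$\mathrm E\sup_{N\in\mathcal N}|W(N)-r(N)|\le c\,p^{-1/2}(4kpd+1)^{1/4}+4\,\delta(K)\big[d+(ad)^{1/2}\big]. \tag{4.6}$$

The right side is free of $\eta$. Let $p\to\infty$ and then $K\to\infty$. □

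Adaptation follows by the customary comparison of minima, as in [4]. Fix $0<b\le\infty$ and constants $\epsilon_p\ge0$ that tend to zero. Let $\hat N$ be a measurable, data-based choice from $\mathcal N(b)$ such that

$$\hat r(\hat N)\le\inf_{N\in\mathcal N(b)}\hat r(N)+\epsilon_p. \tag{4.7}$$

The *adaptive estimator* $\hat\eta(\hat N)$ has loss $L(\hat N)$ and risk $R=\mathrm EL(\hat N)$. The *oracle risk* is $r_*=\inf_{N\in\mathcal N(b)}r(N)$. When $b$ is finite, both infima are attained, and the case $\epsilon_p=0$ of the next result gives Theorem 6.2 of [4].

**Theorem 4.2.** *Suppose that the assumptions of Theorem 4.1 hold and that $\hat N$ satisfies (4.7). Let $V$ be either $L(\hat N)$ or $R$. Then, for every finite $a>0$,*

$$\lim_{p\to\infty}\ \sup_{p^{-1}|\eta|^2\le a}|R-r_*|=0,\qquad \lim_{p\to\infty}\ \sup_{p^{-1}|\eta|^2\le a}\mathrm E|\hat r(\hat N)-V|=0. \tag{4.8}$$

*Proof.* Put $\Delta=\sup_{\mathcal N}|L-r|+\sup_{\mathcal N}|\hat r-r|+\epsilon_p$. The infima of two functions differ by at most their uniform distance, so $|\hat r(\hat N)-r_*|\le\Delta$. The triangle inequality gives $|\hat r(\hat N)-L(\hat N)|\le\Delta$. Hence $|R-r_*|\le2\,\mathrm E\Delta$ and $\mathrm E|\hat r(\hat N)-V|\le3\,\mathrm E\Delta$. By Theorem 4.1, $\mathrm E\Delta\to0$ uniformly over $p^{-1}|\eta|^2\le a$. □

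## 5. An example with large penalty matrices

A familiar argument settles a special case of Beran's theorem. When $C$ is a data-incidence matrix, $\tilde C'\tilde C-I$ is positive semidefinite, and the resolvent identity gives

$$|S(N)-S(\bar N)|_{spec}\le\sum_{s\in\mathcal S}|Q_s|_{spec}\,|N_s-\bar N_s|_{spec}. \tag{5.1}$$

Suppose that $b$ is finite and that the fourth moments of the errors and the norms $|Q_s|_{spec}$ stay bounded as $p$ grows. Then a fixed finite grid of weights and Chebyshev's inequality suffice. This covers penalties built from the fixed-order annihilators in Section 5 of [4].

The theorem as stated, however, places no bound on the $Q_s$. Without one, the candidate class may contain an unbounded number of well-separated estimators, even when $d=1$, $b=1$ and there are only two penalties.

To see this, take $C=I_p$ and let $u_1,\dots,u_p$ be the standard basis of $R^p$. Put $v_1=u_1$ and $v_j=2^{-1/2}(u_1+u_j)$ for $j\ge2$. Let $w_1,\dots,w_p$ be the dual basis, so that $w_i'v_j=1\{i=j\}$. For $\theta>1$, define

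$$Q_1=\sum_{i=1}^p\theta^{2i}w_iw_i',\qquad Q_2=\sum_{i=1}^p\theta^{2(p-i)}w_iw_i',\qquad N^{(j)}=\big(\theta^{-2j-1},\,\theta^{-2(p-j)-1}\big).$$

Each $N^{(j)}$ lies in $\mathcal N(1)$, and

$$Q(N^{(j)})=\sum_{i=1}^p\big[\theta^{2(i-j)-1}+\theta^{2(j-i)-1}\big]w_iw_i'. \tag{5.2}$$

As $\theta\to\infty$, the coefficient with $i=j$ tends to zero and all the others tend to infinity. Hence $S(N^{(j)})$ tends to $v_jv_j'$, the projection onto the orthogonal complement of $\{w_i\colon i\ne j\}$.

Let $\eta=p^{1/2}u_1$. For $j\ge2$, the mean of $\hat\eta(N^{(j)})$ tends to $p^{1/2}(u_1+u_j)/2$. Choosing $\theta=\theta_p$ large enough and using Jensen's inequality, we obtain

$$p^{-1}\mathrm E\big|\hat\eta(N^{(i)})-\hat\eta(N^{(j)})\big|^2\ge1/4,\qquad 2\le i<j\le p. \tag{5.3}$$

Thus no grid of bounded size approximates this class closely in normalized mean square, however the weights are parametrized. The proof of Theorem 4.1 applies to it unchanged, because the factor in Lemma 3.1 depends only on the degree and the number of variables.
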